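\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{\bf Stability of Robust Gradient Descent via Mixed Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Prasad, Suggala, Balakrishnan and Ravikumar, which bounds the error of projected gradient descent run with a biased gradient estimator. The proof compares the risk at the four corners of a rhombus and sums this comparison along a row of rhombi. It does not use co-coercivity, Hessians, Lipschitz continuity of the gradient, or non-expansiveness of projections. Strong convexity and smoothness are needed only on the parameter set, which may have empty interior. We also restore a step-size factor that is present in the original proof but missing from the printed statement. This factor is necessary, and the resulting bound is attained at every iteration.
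\end{abstract}

\section{Introduction}
Estimators that minimize an empirical average can be ruined by a few outliers or by heavy tails. Prasad et al.~\cite{PSBR} address this by running projected gradient descent on the population risk, with each gradient supplied by a robust mean estimator. Their guarantees for this method in regression and in exponential families all rest on one stability result \cite[Theorem~1]{PSBR}. It says that if the gradient error at $\theta$ is at most $\alpha\norm{\theta-\theta^*}+\beta$, with $\alpha$ below the strong-convexity parameter, then the iterates converge linearly to a ball around the target $\theta^*$ of radius proportional to $\beta$.

The usual proof shows that the gradient step is a contraction, that the projection is non-expansive, and that $\theta^*$ is a fixed point of their composition. The difficulty lies in the first claim, which \cite{PSBR} obtain by citing the co-coercivity inequality for functions on $\real^p$.

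In this paper we bypass all three claims. We estimate the gradient in just one direction, from $\theta^*$ to the next iterate. This can be done inside the triangle formed by $\theta^*$ and two consecutive iterates, which is always feasible. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A Direct Proof.} We derive the stability theorem from one four-point inequality and one telescoping sum. No result from the optimization literature is invoked.
\item \textbf{General Parameter Sets.} The same argument covers every closed convex parameter set, with curvature assumed only on that set. Logistic regression, one of the examples in \cite{PSBR}, needs the assumption in this restricted form.
\item \textbf{Exact Constants.} We obtain the contraction parameter of \cite{PSBR} and the best possible error term.
\end{enumerate}

\subsection{Related Work}
Robust variants of gradient descent were also proposed by Chen et al.~\cite{CSX} and by Holland and Ikeda~\cite{HI}. The analysis in \cite{PSBR} builds on Balakrishnan et al.~\cite{BWY}. We retain its outer frame: sample splitting, a union bound and a linear recursion.

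With exact gradients, the contraction factor is classical. Short proofs are available under additional assumptions. For twice differentiable functions one can bound the spectrum of the Hessian \cite[Section~1.4]{Polyak}. For functions that are smooth and strongly convex on all of $\real^p$ one can use co-coercivity \cite[Lemma~3.11]{Bubeck}, interpolation inequalities \cite[Theorem~3.1]{THG}, or the parallelogram argument of Berger et al.~\cite[Theorem~4.1]{BAJN}. Restricted domains do not reduce to this case by extension: Drori~\cite{Drori} exhibits a smooth convex function on a half-plane that has no convex extension with the same smoothness constant.

On \emph{open} convex sets, co-coercivity was proved by P\'erez-Aros and Vilches~\cite{PV} using generalized Hessians. Wachsmuth and Wachsmuth~\cite{WW} gave an elementary proof, and their Lemma~2.1 is the work closest to ours. It adds four Taylor inequalities at points a fixed distance from the boundary, derives a preliminary bound on gradient differences, improves this to a local Lipschitz bound, chains the local bounds, and exhausts the domain. To reach the stability theorem from there, one must still restrict to the affine hull of the parameter set, extend the bound to the relative boundary, and establish the two facts about projections mentioned above.

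We share with \cite{BAJN,WW} the use of four Taylor inequalities on a parallelogram, which is a nonlinear form of polarization, and with \cite{Drori,WW} the subdivision of a segment. Telescoping mixed differences is a standard device. The idea of testing a gradient step only against feasible directions appears, for least squares, in Oymak et al.~\cite[Theorem~1.2]{ORS}. What we add is a way of combining these ideas: we telescope \emph{function values} along a strip inscribed in a feasible triangle. The intermediate Lipschitz theorem and the separate treatment of the boundary then become unnecessary.

\subsection{Outline}
Section~\ref{sec:setup} describes the setting and the algorithm. Section~\ref{sec:stability} states the theorem and shows that it is exact, and Section~\ref{sec:discussion} concludes. The complete proof is in Appendix~\ref{app:proof}.

\section{Background and Problem Setup}\label{sec:setup}
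In this section we recall the framework of \cite{PSBR}. All norms are Euclidean.

\subsection{Risk Minimization}
Let $\Theta\subseteq\real^p$ be convex, and closed so that the projection $\mathcal{P}_\Theta$ onto it is defined. Let $\risk(\theta)=\mathbb{E}_{z\sim P}[\overline{\mathcal{L}}(\theta;z)]$ be a differentiable population risk with minimizer $\theta^*$ over $\Theta$. Write
\[
\tau(\theta_1,\theta_2):=\risk(\theta_1)-\risk(\theta_2)-\ip{\nabla\risk(\theta_2)}{\theta_1-\theta_2}
\]
for its Taylor remainder. We assume that, for some $0<\tau_\ell\le\tau_u$,
\begin{equation}\label{eq:curv}
\frac{\tau_\ell}{2}\norm{\theta_1-\theta_2}^2\le\tau(\theta_1,\theta_2)\le\frac{\tau_u}{2}\norm{\theta_1-\theta_2}^2
\qquad\text{for all }\theta_1,\theta_2\in\Theta.
\end{equation}
The data $\mathcal{D}_n=\{z_1,\dots,z_n\}$ are i.i.d. Their law may be $P$ or a contaminated version of $P$.

\subsection{Robust Gradient Descent via Gradient Estimation}
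The sampling model enters only through the following definition.

\begin{definition}
A measurable function $g$ is a \emph{gradient estimator} with error functions $\alpha,\beta\ge0$ if, for each fixed $\theta\in\Theta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:est}
\norm{g(\theta;\mathcal{D}_n,\delta)-\nabla\risk(\theta)}\le\alpha(n,\delta)\norm{\theta-\theta^*}+\beta(n,\delta).
\end{equation}
\end{definition}

Given a number of iterations $T$, put $\widetilde n=\lfloor n/T\rfloor$ and $\widetilde\delta=\delta/T$. Robust gradient descent \cite[Algorithm~1]{PSBR} forms disjoint batches $\mathcal{Z}_0,\dots,\mathcal{Z}_{T-1}$ of size $\widetilde n$. Starting from a fixed $\theta^0\in\Theta$, it computes
\begin{equation}\label{eq:alg}
\theta^{t+1}=\mathcal{P}_\Theta(\theta^t-\eta g_t),\qquad g_t:=g(\theta^t;\mathcal{Z}_t,\widetilde\delta),\qquad 0\le t<T.
\end{equation}
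From now on $\alpha$ and $\beta$ stand for $\alpha(\widetilde n,\widetilde\delta)$ and $\beta(\widetilde n,\widetilde\delta)$.

\section{Stability of Gradient Descent}\label{sec:stability}
In this section we state the theorem and compare it with the version printed in \cite{PSBR}.

\begin{definition}[Stability]
The gradient estimator is \emph{stable} if $\alpha<\tau_\ell$.
\end{definition}

\noindent This is equivalent to the condition in \cite{PSBR} that $\alpha<\tau_\ell-\phi$ for some $\phi\in[0,\tau_\ell)$. We use their step size and contraction parameter:
\[
\eta:=\frac{2}{\tau_\ell+\tau_u},\qquad
q:=\sqrt{1-\frac{2\eta\tau_\ell\tau_u}{\tau_\ell+\tau_u}}=\frac{\tau_u-\tau_\ell}{\tau_u+\tau_\ell},\qquad
\kappa:=q+\eta\alpha .
\]
Since $1-\kappa=\eta(\tau_\ell-\alpha)$, stability gives $0\le\kappa<1$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:curv}, and let $g$ be a stable gradient estimator. With probability at least $1-\delta$, the iterates \eqref{eq:alg} satisfy, for all $1\le t\le T$,
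\begin{equation}\label{eq:main}
\norm{\theta^t-\theta^*}\le\kappa^t\norm{\theta^0-\theta^*}+\frac{1-\kappa^t}{1-\kappa}\,\eta\beta .
\end{equation}
\end{theorem}

\noindent The proof is given in Appendix~\ref{app:proof}. The last term of \eqref{eq:main} is at most $\eta\beta/(1-\kappa)=\beta/(\tau_\ell-\alpha)$, which is the error term reached in the final line of the proof in \cite{PSBR}. The statement printed there has $\beta/(1-\kappa)$, without the factor $\eta$. That form follows from \eqref{eq:main} when $\eta\le1$. It is false when $\eta>1$, as the following example shows.

\paragraph{Exactness of the Bound.}
Fix any $0\le\alpha<\tau_\ell\le\tau_u$ and $\beta\ge0$. Take $\Theta=\real$ and the loss $\frac{\tau_\ell}{2}(\theta-z)^2$ with $z$ standard normal, so that $\theta^*=0$ and \eqref{eq:curv} holds. The estimator $g(\theta)=(\tau_\ell-\alpha)\theta-\beta$ satisfies \eqref{eq:est}, and the update becomes $\theta^{t+1}=\kappa\theta^t+\eta\beta$. From any $\theta^0\ge0$, equality therefore holds in \eqref{eq:main} for every $t$. The error tends to $\eta\beta/(1-\kappa)$, which exceeds $\beta/(1-\kappa)$ whenever $\eta>1$ and $\beta>0$. For instance, with $\tau_\ell=\tau_u=\frac12$, $\alpha=0$, $\beta=1$ and $\theta^0=0$, the first iterate has error $2$ while the printed bound equals $1$.

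\section{Discussion}\label{sec:discussion}
We have derived the stability of robust gradient descent from the curvature of the risk on a single triangle per iteration. Theorem~\ref{thm:main} can be substituted wherever \cite{PSBR} apply their Theorem~1, provided the factor $\eta$ is carried along.

Some restriction to feasible directions is unavoidable under \eqref{eq:curv}. Consider $\Theta=\real\times\{0\}$ and $\risk(a,b)=\frac12a^2+ab+b^2$. Here \eqref{eq:curv} holds with $\tau_\ell=\tau_u=1$, so $\eta=1$ and $q=0$. Yet the unprojected gradient step sends $(a,0)$ to $(0,-a)$ and does not contract at all. The first step of the usual proof thus fails for this risk, while the argument below applies unchanged.

\begin{small}
\begin{thebibliography}{99}
\bibitem{BWY} S.~Balakrishnan, M.~J. Wainwright and B.~Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Annals of Statistics}, 45(1):77--120, 2017.
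\bibitem{BAJN} G.~O. Berger, P.-A. Absil, R.~M. Jungers and Yu.~Nesterov. On the quality of first-order approximation of functions with H\"older continuous gradient. arXiv:2001.07946, 2020.
\bibitem{Bubeck} S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4):231--357, 2015.
\bibitem{CSX} Y.~Chen, L.~Su and J.~Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 1(2):44, 2017.
\bibitem{Drori} Y.~Drori. On the properties of convex functions over open sets. \emph{Journal of Convex Analysis}, 27(4):1303--1314, 2020.
\bibitem{HI} M.~J. Holland and K.~Ikeda. Efficient learning with robust gradient descent. arXiv:1706.00182, 2017.
\bibitem{ORS} S.~Oymak, B.~Recht and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793, 2015.
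\bibitem{PV} P.~P\'erez-Aros and E.~Vilches. An enhanced Baillon--Haddad theorem for convex functions defined on convex sets. arXiv:1904.04885, 2019.
\bibitem{Polyak} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{PSBR} A.~Prasad, A.~S. Suggala, S.~Balakrishnan and P.~Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485, 2018.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F.~Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. arXiv:1705.04398, 2017.
\bibitem{WW} D.~Wachsmuth and G.~Wachsmuth. A simple proof of the Baillon--Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282, 2022.
\end{thebibliography}
\end{small}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Translate coordinates so that $\theta^*=0$. We first bound the exact gradient step in a feasible direction.

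\begin{lemma}\label{lem:dir}
For all $x,y\in\Theta$, we have $\ip{x-\eta\nabla\risk(x)}{y}\le q\norm{x}\norm{y}$.
\end{lemma}

\begin{proof}
The case $y=0$ is trivial. If $x=0$, the claim is $\ip{\nabla\risk(0)}{y}\ge0$, which holds because $\risk(sy)\ge\risk(0)$ for $s\in[0,1]$. So let $x,y\ne0$.

\medskip\noindent\textbf{One rhombus.}
Suppose that $a$, $a+u$, $a+v$ and $a+u+v$ lie in $\Theta$, with $\norm{u}=\norm{v}$. Expand $\risk$ at these corners about the center $c=a+(u+v)/2$. In the alternating sum the constant and linear terms cancel, so \eqref{eq:curv} gives
\begin{align}
&[\risk(a+u+v)-\risk(a+u)]-[\risk(a+v)-\risk(a)]\notag\\
&\qquad=\tau(a+u+v,c)+\tau(a,c)-\tau(a+u,c)-\tau(a+v,c)\notag\\
&\qquad\ge\frac{\tau_\ell}{4}\norm{u+v}^2-\frac{\tau_u}{4}\norm{u-v}^2
=\frac1\eta\big(\ip{u}{v}-q\norm{u}\norm{v}\big).\label{eq:rhombus}
\end{align}

\medskip\noindent\textbf{A row of rhombi.}
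For an integer $N\ge1$, set
\[
\lambda=\frac{\norm{x}}{\norm{x}+N\norm{y}},\qquad u=\frac{1-\lambda}{N}\,x,\qquad v=\lambda y,
\]
so that $\norm{u}=\norm{v}$. For $0\le k\le N$, the points $ku$ and $ku+v$ are convex combinations of $0$, $x$ and $y$, and hence lie in $\Theta$. Summing \eqref{eq:rhombus} over $a=0,u,\dots,(N-1)u$, the left side telescopes:
\[
\big[\risk((1-\lambda)x+\lambda y)-\risk((1-\lambda)x)\big]-\big[\risk(\lambda y)-\risk(0)\big]
\ge\frac{\lambda(1-\lambda)}{\eta}\big(\ip{x}{y}-q\norm{x}\norm{y}\big).
\]
The second bracket is nonnegative, since $0$ minimizes $\risk$ on $\Theta$, and may be dropped. Expanded about $x$, the first bracket is $\lambda\ip{\nabla\risk(x)}{y}+O(\lambda^2)$. Dividing by $\lambda$ and letting $N\to\infty$, so that $\lambda\to0$, we obtain $\eta\ip{\nabla\risk(x)}{y}\ge\ip{x}{y}-q\norm{x}\norm{y}$.
\end{proof}

We now apply the lemma to consecutive iterates.

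\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e_t=g_t-\nabla\risk(\theta^t)$. The iterate $\theta^t$ is independent of the batch $\mathcal{Z}_t$, so \eqref{eq:est} applies conditionally on $\theta^t$. By a union bound, with probability at least $1-\delta$ we have $\norm{e_t}\le\alpha\norm{\theta^t}+\beta$ for all $0\le t<T$. We work on this event.

Put $x=\theta^t$ and $y=\theta^{t+1}$. The segment from $0$ to $y$ lies in $\Theta$, and $y$ is the point of $\Theta$ nearest to $x-\eta g_t$. Hence $s\mapsto\norm{sy-(x-\eta g_t)}^2$ has nonpositive derivative at $s=1$. Together with Lemma~\ref{lem:dir} and Cauchy--Schwarz, this gives
\[
\norm{y}^2\le\ip{x-\eta g_t}{y}=\ip{x-\eta\nabla\risk(x)}{y}-\eta\ip{e_t}{y}\le\big(q\norm{x}+\eta\norm{e_t}\big)\norm{y}.
\]
Therefore $\norm{\theta^{t+1}}\le q\norm{\theta^t}+\eta\norm{e_t}\le\kappa\norm{\theta^t}+\eta\beta$, and \eqref{eq:main} follows by induction on $t$.
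\end{proof}

\end{document}
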